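\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,mathrsfs}

\newenvironment{proof}{\noindent{\bf Proof:\;}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Lv}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}

\title{\bf A short proof of value function approximation on optimal occupation measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite-horizon optimal control problem with compact constraint sets and a distribution of feasible initial states gives rise to a primal linear program on measures and a dual linear program on functions. Henrion and Pauwels showed that dual maximizing sequences converge to the value function in mean on the time slices of any optimal measure, uniformly in time. A short self-contained proof is given. It applies to continuous data and to the relaxed value function, hence to the classical value function when there is no relaxation gap. The main step is that the least cost of Euler polygons with tolerance $\eps$, truncated and mollified at scale $\eps$, satisfies the dual constraints exactly. No superposition principle, separation theorem or measurable selection is used.
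\end{abstract}

\section{Motivation}

In \cite{lhpt08}, Lasserre, Henrion, Prieur and Tr\'elat applied the moment-SOS (sum-of-squares) hierarchy to a pair of linear programs (LPs) associated with a polynomial optimal control problem. The primal unknown is an occupation measure. The dual unknown is a smooth lower bound on the value function, and the objective sees it only at the initial time. Henrion and Pauwels \cite[Theorem 2]{hp14} then showed that, in the absence of a relaxation gap, a maximizing sequence of such bounds is also accurate at all later times, on average over the optimally transported states.

Their proof combines a semicontinuity lemma with three substantial results: Vinter's theorem \cite{v93} that the primal LP has the value of the relaxed problem, a strong duality theorem for conic programs \cite[Chapter IV]{b02}, and the superposition principle \cite{a08,hk14}, which represents an admissible measure by a measure on trajectories. The first result can be deduced from Bernard's version \cite[Theorem 19]{b08} of the third, as in \cite[Lemma 1]{akr25}. The shortest route that we know in the literature is therefore superposition followed by conic duality. In \cite{b08}, superposition is obtained from a separation argument, the mollification of an auxiliary value function, a closure property of generalized curves, and an integral representation on the space of these curves. Conic duality requires a second separation argument.

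The aim of this note is to show that one mollification and one closure argument are enough. They produce explicit dual admissible functions converging to the relaxed value function at every point (Lemmas \ref{admissible} and \ref{pointwise}). The theorem follows by inserting these functions in the Liouville equation and applying Fatou's lemma. Both separation arguments disappear, and so does the measure on trajectories. We need no Gronwall estimate, no almost everywhere differentiability of a value function, and no estimate of a mollification error. Besides basic integration theory, we use only the theorems of Arzel\`a--Ascoli, Weierstrass and Riesz, and weak-star compactness and disintegration of measures on compact sets.

The construction borrows from earlier work. The closest is \cite[Section 5.2]{b08}, where Bernard, following L.~C.~Young, proves upper semicontinuity of a value function by translating curves and then mollifies its dynamic programming inequality. Perturbing a problem so that mollification preserves subsolutions is Krylov's method of shaking the coefficients \cite{k00}, and our polygons resemble Conley's $\eps$-chains \cite{c78}. Representations of the value as an envelope of subsolutions are well known \cite{fv89,v93,cn05}. What we contribute is a form of these ideas in which a single tolerance takes care of the dynamics, the state constraint and the terminal constraint, and the direct passage from there to the theorem.

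We prove Theorems 1 and 2 of \cite{hp14} under the same numbers. One point of notation must be corrected in the second: the control measure, printed there as $\omega_t$, has to depend on the state too. Section \ref{sec:feedback} shows that the decomposition is false otherwise.

\section{Optimal control problem}

Let $X\subset\R^n$, $U\subset\R^m$ and $X_T\subset X$ be nonempty compact sets. Let $f:X\times U\to\R^n$, $l:X\times U\to\R$ and $l_T:X_T\to\R$ be continuous, for instance polynomial as in \cite{hp14}. Fix $0\le t_0\le T$ and let $I:=[t_0,T]$. We write ${\mathscr M}_+(K)$ and ${\mathscr P}(K)$ for the finite nonnegative Borel measures and the probability measures on $K$, and $\langle v,\mu\rangle:=\int v\,d\mu$.

A \emph{relaxed trajectory} from $(t,x)\in I\times X$ consists of a curve $y:[t,T]\to X$ and a measurable family $\omega_s\in{\mathscr P}(U)$ such that
\[
y(r)=x+\int_t^r\langle f(y(s),\cdot),\omega_s\rangle\,ds\quad(t\le r\le T),\qquad y(T)\in X_T.
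\]
The relaxed value function is the infimum of the cost over these trajectories,
\[
v_R^*(t,x):=\inf\ \int_t^T\langle l(y(s),\cdot),\omega_s\rangle\,ds+l_T(y(T)),
\]
with $\inf\emptyset=+\infty$. It is bounded on the set where it is finite. Allowing only classical controls $\omega_s=\delta_{u(s)}$ defines the value function $v^*\ge v_R^*$.

\begin{assumption}[No relaxation gap]\label{nogap}
$v^*=v_R^*$ on $I\times X$.
\end{assumption}

This follows from \cite[Assumption 1]{hp14}, taken at all initial data. That assumption approximates each relaxed trajectory by admissible classical ones, with convergence of the time integrals of all continuous functions of $(x,u)$. Applied to $l$ and to the components of $f$, it gives convergence of the running costs and of the endpoints, hence of the costs. Our proofs concern $v_R^*$, and Assumption \ref{nogap} serves only to replace $v_R^*$ by $v^*$ in the conclusions.

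\section{LP formulation}

\subsection{Primal LP}

Test functions $v$ belong to ${\mathscr C}^1(\R^{1+n})$; only their values and derivatives on $I\times X$ matter. Let $\Lv v:=\partial v/\partial t+\mathrm{grad}\,v\cdot f$. Along a relaxed trajectory from $(t,x)$, the chain rule reads
\begin{equation}\label{chain}
v(r,y(r))-v(t,x)=\int_t^r\langle\Lv v(s,y(s),\cdot),\omega_s\rangle\,ds.
\end{equation}
Given $\xi_0\in{\mathscr P}(X)$, let $\mu_0:=\delta_{t_0}(dt)\,\xi_0(dx)$. The primal LP is
\begin{equation}\label{primal}
\bar p^*(\mu_0):=\inf\ \langle l,\mu\rangle+\langle l_T,\mu_T\rangle
\end{equation}
over the pairs $\mu\in{\mathscr M}_+(I\times X\times U)$, $\mu_T\in{\mathscr M}_+(\{T\}\times X_T)$ that satisfy the Liouville equation
\begin{equation}\label{liouville}
\langle v,\mu_T\rangle-\langle v,\mu_0\rangle=\langle\Lv v,\mu\rangle\quad\text{for every test function }v.
\end{equation}
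Taking $v=1$ and $v=t$ shows that $\mu_T$ and $\mu$ have masses $1$ and $T-t_0$. By weak-star compactness, the infimum is attained whenever the LP is feasible. By (\ref{chain}), the occupation measures $ds\,\delta_{y(s)}\,\omega_s$ and $\delta_T\,\delta_{y(T)}$ of a relaxed trajectory from $(t_0,x_0)$ form an admissible pair for $\xi_0=\delta_{x_0}$, with the same cost as the trajectory.

\subsection{Dual LP}

The dual LP, whose unknown is a test function, is
\begin{equation}\label{dual}
\begin{array}{rcll}
\bar d^*(\mu_0)&:=&\sup&\langle v,\mu_0\rangle\\
&&\mathrm{s.t.}&l+\Lv v\ge0\ \text{ on }I\times X\times U\\
&&&v(T,\cdot)\le l_T\ \text{ on }X_T.
\end{array}
\end{equation}
A \emph{maximizing sequence} consists of admissible functions $v_k$ with $\langle v_k,\mu_0\rangle\to\bar d^*(\mu_0)$.

Adding constants $a$ to $l_T$ and $b$ to $l$ adds $a+b(T-t)$ to the value functions and to the dual admissible functions, and adds $a+b(T-t_0)$ to all primal costs. This does not affect Theorems \ref{th1} and \ref{th2}, so we assume from now on that
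\[
l\ge0,\qquad l_T\ge0.
\]

\section{Approximation results}

\subsection{Lower bounds from Euler polygons}

We begin with the usual verification inequality.

\begin{lemma}[Lower bound]\label{lower}
If $v$ is admissible for LP (\ref{dual}), then $v\le v_R^*$ on $I\times X$.
\end{lemma}

\begin{proof}
Take $r=T$ in (\ref{chain}). Since $-\Lv v\le l$ and $v(T,y(T))\le l_T(y(T))$, the number $v(t,x)$ is at most the cost of any relaxed trajectory from $(t,x)$.
\end{proof}

Let $F(x,u):=(1,f(x,u))\in\R^{1+n}$ and $0<\eps<1$. An \emph{$\eps$-polygon} from a point $p\in\R^{1+n}$ is given by $N\ge0$ steps $(h_i,z_i,u_i)\in(0,\eps)\times X\times U$, $0\le i<N$, and a target $z_N\in X_T$. Its vertices $p_i=(s_i,y_i)$ are defined by
\[
p_0:=p,\qquad p_{i+1}:=p_i+h_iF(z_i,u_i),
\]
and they are required to satisfy
\begin{equation}\label{tolerance}
|y_i-z_i|<\eps\quad(0\le i\le N),\qquad |s_N-T|<\eps.
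\end{equation}
Its cost is $\sum_{i<N}h_i\,l(z_i,u_i)+l_T(z_N)$. The data are evaluated at the points $z_i$ rather than at the vertices, so moving $p$ translates the polygon without changing its cost. Define
\[
W_\eps(p):=\min\bigl\{1/\eps,\ \inf\{\text{costs of $\eps$-polygons from }p\}\bigr\}\in[0,1/\eps].
\]
The strict inequalities (\ref{tolerance}) survive small translations. Hence every set $\{W_\eps<c\}$ is open, and $W_\eps$ is Borel. Choose a smooth probability density $\rho_\eps$ supported in the ball $\{|e|<\eps\}$ of $\R^{1+n}$, and define the smooth nonnegative function
\[
w_\eps(p):=\int W_\eps(p+e)\,\rho_\eps(e)\,de.
\]

\begin{lemma}[Exact admissibility]\label{admissible}
The function $w_\eps$ is admissible for LP (\ref{dual}).
\end{lemma}

\begin{proof}
Let $p=(t,x)\in I\times X$, $u\in U$, $0<h<\eps$ and $|e|<\eps$. Putting the step $(h,x,u)$ in front of an $\eps$-polygon from $p+e+hF(x,u)$ gives an $\eps$-polygon from $p+e$. Therefore
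\[
W_\eps(p+e)\le h\,l(x,u)+W_\eps(p+e+hF(x,u)),
\]
where the truncation at $1/\eps$ is harmless because $l\ge0$. Averaging over $e$ gives $w_\eps(p)\le h\,l(x,u)+w_\eps(p+hF(x,u))$. Dividing by $h$ and letting $h\to0$, we get $l+\Lv w_\eps\ge0$.

If $x\in X_T$, the polygon with no steps and target $x$ shows that $W_\eps((T,x)+e)\le l_T(x)$. Averaging gives $w_\eps(T,x)\le l_T(x)$.
\end{proof}

\begin{lemma}[Pointwise convergence]\label{pointwise}
For every $(t,x)\in I\times X$, we have $w_\eps(t,x)\to v_R^*(t,x)$ in $[0,+\infty]$ as $\eps\to0$. Consequently $v_R^*$ is Borel, and $\bar d^*(\mu_0)=\langle v_R^*,\mu_0\rangle$.
\end{lemma}

\begin{proof}
We have $w_\eps\le v_R^*$ by Lemmas \ref{lower} and \ref{admissible}. For the convergence it is thus enough to show that $v_R^*(t,x)\le c$ for every real $c>\liminf_{\eps\to0}w_\eps(t,x)$.

Along a sequence $\eps\to0$ we have $w_\eps(t,x)<c<1/\eps$. Since $w_\eps$ is an average of $W_\eps$, some $\eps$-polygon of cost less than $c$ starts within distance $\eps$ of $(t,x)$. We omit the index $\eps$ from its steps and vertices. Let $y^\eps$ be the piecewise affine curve with $y^\eps(s_i)=y_i$, extended by constants to $J:=[t-1,T+1]$, and let
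\[
m^\eps:=\sum_{i<N}{\bf 1}_{[s_i,s_{i+1})}(s)\,ds\,\delta_{z_i}(dz)\,\delta_{u_i}(du)\in{\mathscr M}_+(J\times X\times U).
\]
By construction,
\begin{equation}\label{euler}
y^\eps(r)=y_0+\int_{\{s\le r\}}f\,dm^\eps\quad(r\in J),\qquad\langle l,m^\eps\rangle+l_T(z_N)<c.
\end{equation}
The curve $y^\eps$ is Lipschitz with constant $M:=\max|f|$, so (\ref{tolerance}) gives
\begin{equation}\label{close}
|z-y^\eps(s)|\le(1+M)\eps\quad m^\eps\text{-a.e.},\qquad|z_N-y^\eps(T)|\le(1+M)\eps.
\end{equation}

Along a subsequence, $y^\eps\to y$ uniformly and $m^\eps\to m$ weak-star. Since $s_0\to t$ and $s_N\to T$, the time marginal of $m$ is the Lebesgue measure on $[t,T]$. By (\ref{close}), $\int|z-y(s)|\,dm=0$ and $z_N\to y(T)$. Hence $y(T)\in X_T$, and $m$ disintegrates as $ds\,\delta_{y(s)}(dz)\,\omega_s(du)$. In particular $y(s)\in X$ for almost every $s\in[t,T]$, and so for all of them by continuity. As $m$ does not charge the sets $\{s=r\}$, we can pass to the limit in (\ref{euler}). This shows that $(y,\omega)$ is a relaxed trajectory from $(t,x)$ of cost at most $c$, as required.

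Finally, $\langle w_\eps,\mu_0\rangle\le\bar d^*(\mu_0)\le\langle v_R^*,\mu_0\rangle$ by Lemmas \ref{admissible} and \ref{lower}. Fatou's lemma turns the second inequality into an equality.
\end{proof}

\subsection{Approximation along an optimal trajectory}

The case of one initial state is now immediate. It is not used later, but it shows the pattern of the general proof.

\begin{theorem}[Convergence along optimal trajectories]\label{th1}
Let $(y,\omega)$ be an optimal relaxed trajectory from $(t_0,x_0)$, and let $(v_k)$ be admissible for LP (\ref{dual}). For every $t\in I$,
\[
0\le v_R^*(t,y(t))-v_k(t,y(t))\le v_R^*(t_0,x_0)-v_k(t_0,x_0).
\]
The right-hand side tends to $0$ if $(v_k)$ is maximizing for $\xi_0=\delta_{x_0}$. Under Assumption \ref{nogap}, the same holds with $v^*$ in place of $v_R^*$.
\end{theorem}

\begin{proof}
Let $C$ be the running cost of the trajectory on $[t_0,t]$. Its remaining part shows that $v_R^*(t,y(t))\le v_R^*(t_0,x_0)-C$, while (\ref{chain}) gives $v_k(t,y(t))\ge v_k(t_0,x_0)-C$. Subtracting gives the upper bound. The lower bound is Lemma \ref{lower}, and the limit follows from Lemma \ref{pointwise}.
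\end{proof}

\section{Optimal control over a distribution of initial states}

Two elementary facts about the primal LP remain to be checked. The first is the counterpart of (\ref{chain}) for measures. It is standard, see e.g.\ \cite[Lemmas 5 and 6]{b08}, and we include a proof.

\begin{lemma}[Time slices]\label{slices}
Let $(\mu,\mu_T)$ be admissible for LP (\ref{primal}). There are a unique weak-star continuous family $\xi_t\in{\mathscr P}(X)$, $t\in I$, and a measurable family $\omega_{t,x}\in{\mathscr P}(U)$ such that
\begin{equation}\label{decomposition}
\mu=dt\,\xi_t(dx)\,\omega_{t,x}(du),\qquad\mu_0=\delta_{t_0}\,\xi_{t_0},\qquad\mu_T=\delta_T\,\xi_T.
\end{equation}
For every test function $v$ and every $t\in I$,
\begin{equation}\label{balance}
\langle v(t,\cdot),\xi_t\rangle=\langle v,\mu_0\rangle+\int_{\{s\le t\}}\Lv v\,d\mu=\langle v,\mu_T\rangle-\int_{\{s>t\}}\Lv v\,d\mu.
\end{equation}
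\end{lemma}

\begin{proof}
If $t_0=T$, then $\mu=0$ and $\mu_T=\mu_0$, so suppose $t_0<T$. The last two expressions in (\ref{balance}) are equal by (\ref{liouville}); call their value $A_t(v)$. For continuous $\varphi:\R\to\R$, apply (\ref{liouville}) to $v(s,x)\int_s^T\varphi(t)\,dt$. By Fubini's theorem,
\begin{equation}\label{fubini}
\int_I\varphi(t)A_t(v)\,dt=\int\varphi(s)\,v(s,x)\,d\mu.
\end{equation}
Since $A_t(1)=1$, the time marginal of $\mu$ is the Lebesgue measure. Thus $A_t(v)$ is continuous in $t$, and it equals $\langle v,\mu_0\rangle$ at $t_0$ and $\langle v,\mu_T\rangle$ at $T$. Letting $\varphi\ge0$ concentrate at a point in (\ref{fubini}), we obtain
\[
\min_X v(t,\cdot)\le A_t(v)\le\max_X v(t,\cdot)\qquad\text{for every }t\in I.
\]
So $A_t(v)$ depends only on the restriction of $v(t,\cdot)$ to $X$, and is a positive linear functional of it, of norm one. These restrictions are dense in ${\mathscr C}(X)$. The Riesz theorem therefore gives $\xi_t\in{\mathscr P}(X)$ satisfying (\ref{balance}), weak-star continuous in $t$. By (\ref{fubini}) with $\varphi=1$, the $(t,x)$-marginal of $\mu$ is $dt\,\xi_t(dx)$, and disintegration gives $\omega_{t,x}$. This marginal determines $\xi_t$ for almost all $t$, hence for all $t$ by continuity.
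\end{proof}

The second fact is the easy inequality between the primal value and the average value.

\begin{lemma}[Mixing trajectories]\label{mixing}
If $v_R^*(t_0,\cdot)$ is finite $\xi_0$-almost everywhere, then $\bar p^*(\mu_0)\le\langle v_R^*,\mu_0\rangle<\infty$.
\end{lemma}

\begin{proof}
The integral is finite because $v_R^*$ is bounded where it is finite. Partition $X$ into finitely many Borel sets $B_i$ of diameter less than $\eps$, and keep those with $a_i:=\xi_0(B_i)>0$. Choose $x_i\in B_i$ at which $v_R^*(t_0,\cdot)$ is at most its $\xi_0$-average over $B_i$, and a relaxed trajectory from $(t_0,x_i)$ of cost at most $v_R^*(t_0,x_i)+\eps$. Add up the occupation measures of these trajectories with weights $a_i$. The resulting pair has masses $T-t_0$ and $1$, has cost at most $\langle v_R^*,\mu_0\rangle+\eps$, and satisfies (\ref{liouville}) with $\sum_ia_i\delta_{x_i}$ in place of $\xi_0$. As $\eps\to0$, we have $\sum_ia_i\delta_{x_i}\to\xi_0$ weak-star. A weak-star limit point of the pairs is thus admissible for LP (\ref{primal}), with cost at most $\langle v_R^*,\mu_0\rangle$.
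\end{proof}

We can now prove the main theorem. Its hypothesis holds in particular when $\xi_0$ is carried by a set $X_0$ of initial states admitting a classical trajectory, as in \cite{hp14}.

\begin{theorem}[Convergence on optimal measures]\label{th2}
Let $v_R^*(t_0,\cdot)$ be finite $\xi_0$-almost everywhere. Every solution $(\mu,\mu_T)$ of LP (\ref{primal}) decomposes as in (\ref{decomposition}), with $\xi_t$ weak-star continuous. For every maximizing sequence $(v_k)$ of LP (\ref{dual}) and every $t\in I$,
\begin{align*}
0&\le\int_X\bigl(v_R^*(t,x)-v_k(t,x)\bigr)\,\xi_t(dx)\\
&\le\int_X\bigl(v_R^*(t_0,x)-v_k(t_0,x)\bigr)\,\xi_0(dx)\ \underset{k\to\infty}{\longrightarrow}\ 0.
\end{align*}
Under Assumption \ref{nogap}, the same holds with $v^*$ in place of $v_R^*$.
\end{theorem}

\begin{proof}
The decomposition is Lemma \ref{slices}, the first inequality follows from Lemma \ref{lower}, and the limit follows from Lemma \ref{pointwise}. For the second inequality, apply (\ref{balance}) to $w_\eps$ after time $t$ and to $v_k$ before time $t$. Both functions are dual admissible, so
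\begin{align*}
\langle w_\eps(t,\cdot),\xi_t\rangle&\le\int_{\{s>t\}}l\,d\mu+\langle l_T,\mu_T\rangle,\\
-\langle v_k(t,\cdot),\xi_t\rangle&\le\int_{\{s\le t\}}l\,d\mu-\langle v_k,\mu_0\rangle.
\end{align*}
Add these inequalities, and use the optimality of $(\mu,\mu_T)$ and Lemma \ref{mixing}:
\[
\langle w_\eps(t,\cdot)-v_k(t,\cdot),\xi_t\rangle\le\bar p^*(\mu_0)-\langle v_k,\mu_0\rangle\le\langle v_R^*-v_k,\mu_0\rangle.
\]
Since $0\le w_\eps\to v_R^*$ at every point, Fatou's lemma concludes the proof.
\end{proof}

At $t=t_0$, the last display and Fatou's lemma also give $\bar p^*(\mu_0)=\langle v_R^*,\mu_0\rangle$, which equals $\bar d^*(\mu_0)$ by Lemma \ref{pointwise}. Vinter's equality and the absence of a duality gap, both inputs in \cite{hp14}, are here by-products.

To pass to $v^*$, it is enough that $v^*(t,\cdot)=v_R^*(t,\cdot)$ hold $\xi_t$-almost everywhere for each $t$. This much of Assumption \ref{nogap} is also necessary for the conclusion with $v^*$, because $v_k\le v_R^*\le v^*$.

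\section{Illustrations}

In both examples, $I=X=U=[0,1]$, $f=0$ and $l_T=0$.

\subsection{A discontinuous value function}

Let $l=0$ and $X_T=\{0\}$. Then $v_R^*(t,x)$ is $0$ for $x=0$ and $+\infty$ otherwise. The function $W_\eps$ vanishes on $\{t<1+\eps,\ |x|<\eps\}$ and equals $1/\eps$ elsewhere. For $t\in I$, we get $w_\eps(t,0)=0$, and $w_\eps(t,x)=1/\eps$ when $x\ge2\eps$. The tolerance widens the feasible set just enough for the mollifier to fit inside it.

\subsection{Dependence of the control on the state}\label{sec:feedback}

Let $l(x,u)=(u-x)^2$, $X_T=X$ and $\xi_0=\frac12(\delta_0+\delta_1)$. The state does not move and every control is admissible, so \cite[Assumption 1]{hp14} holds by the usual fast switching between control values. The value is $0$, and (\ref{balance}) gives $\xi_t=\xi_0$ for all $t$. An optimal measure must be concentrated on $\{u=x\}$, so the only one is $\mu=dt\,\xi_0(dx)\,\delta_x(du)$. It is not of the form $dt\,\xi_t(dx)\,\omega_t(du)$ with $\omega_t$ independent of $x$. The decomposition in \cite[Theorem 2]{hp14} must therefore be understood as (\ref{decomposition}).

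\end{document}
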